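# No Ordering of the Threshold Functions Lets Occam's Razor Learn Them From Polynomially Many Counterexamples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the following rule for learning from counterexamples: rank the concepts of a class once and for all, and always propose the first concept that agrees with the counterexamples seen so far. Maass and Turán observed that a "naive" rule of this kind can be exponentially slower than the best learning algorithm. We show that for their geometric concept classes a gap remains however the ranking is chosen.

For every linear order on the threshold functions of $d$ Boolean variables, the rule needs $2^{\Omega((d/\log d)^{1/8})}$ counterexamples in the worst case, although other algorithms need only $O(d^2\log d)$. The same lower bound holds for halfspaces and balls over $\{1,\dots,n\}^d$, for all $n\ge2$. For boxes in a fixed dimension $d$ the best order needs $(\log n)^{d-o(1)}$ counterexamples, whereas the best algorithm needs $\Theta(\log n)$.

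The order may be arbitrary, but it may not depend on the examples, and the hypotheses must belong to the concept class.

## 1. INTRODUCTION

We work in Angluin's model [A], with the notation of Maass and Turán [MT1]. The environment fixes a target in a concept class $\mathcal C\subseteq 2^X$ over a finite domain $X$. The learner proposes hypotheses from $\mathcal C$, and each wrong hypothesis is answered by a point that it misclassifies. $\mathrm{LC}(A)$ is the largest number of counterexamples that an algorithm $A$ can receive, and $\mathrm{LC}(\mathcal C)$ is the minimum of $\mathrm{LC}(A)$ over all algorithms.

For a linear order $\prec$ on $\mathcal C$, let $A_\prec$ be the algorithm that always proposes the $\prec$-least concept consistent with the previous counterexamples. We define

$$\text{LC-ORD}(\mathcal C):=\min_{\prec}\ \mathrm{LC}(A_\prec).$$

The algorithms $A_\prec$ are Gold's identification by enumeration [G], and they are the literal form of Occam's razor. Together with a fixed rule for ties, each of the following prescriptions defines one of them: take the consistent concept of least volume, of least integer weight, with the fewest relevant variables, with the shortest description in some code, or with the largest prior probability.

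In pac-learning every consistent algorithm learns a threshold gate from polynomially many examples (see [BEHW]). A main point of [MT1] is that counterexamples separate consistent algorithms sharply. For instance, the smallest consistent box needs $\Omega(n)$ counterexamples over $\{1,\dots,n\}^d$, while a "smart" algorithm needs $O(\log n)$ for fixed $d$.

This leaves open what the smart algorithm has that the naive one lacks. It might simply have a better notion of "minimal". On a line this is the whole explanation, since binary search is the rule $A_\prec$ that prefers endpoints divisible by a high power of 2. A good order for threshold gates would reduce their on-line learning to the minimization of a single fixed penalty function.

We prove that there is no such order. For the class $\mathrm{HALFSPACE}_2^d$ of threshold functions on $\{0,1\}^d$,

$$\text{LC-ORD}(\mathrm{HALFSPACE}_2^d)\ \ge\ 2^{\Omega((d/\log d)^{1/8})}.$$

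No assumption of convexity, symmetry or computability is made about the order. In contrast, $\mathrm{LC}(\mathrm{HALFSPACE}_2^d)=O(d^2\log d)$ [MT2]. To our knowledge, the best previous lower bound valid for all orders was the bound $\Omega(d^2)$ of [MT1], which holds for every learner.

Exponential lower bounds were known for particular kinds of algorithms, such as the perceptron rule [MP], local weight update rules [MT2], and Kelley's cutting plane method (see [N]). Poland and Hutter [PH] showed that prediction by minimum description length can be exponentially worse than the Bayes mixture with the same prior. There the prior is part of the hard example, whereas here the learner chooses it.

For static samples, good orders on halfspaces do exist. Darnstädt, Kiss, Simon and Zilles [DKSZ] obtain from them compression schemes whose size is the VC-dimension. Thus the size of certificates cannot explain our bound. Lu [Lu] characterizes learning with finitely many mistakes by means of orders on finite samples rather than on concepts.

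Section 2 proves the bounds for boxes and reduces the bound for threshold functions to a theorem on ordered point sets in high dimension. That theorem is proved in Section 3. Section 4 compares LC-ORD with other modes of learning.

## 2. BOUNDS FOR BOXES, HALFSPACES AND BALLS

Let $P$ be a finite linearly ordered set and $\mathcal F$ a family of subsets of $P$. A *chain* is a sequence $F_1\supseteq\dots\supseteq F_T$ of nonempty members of $\mathcal F$ with pairwise distinct least elements. We write $L(P,\mathcal F)$, or $L(P)$, for the largest length of a chain.

A *version space* is the set of all concepts consistent with some set of labelled examples. Version spaces are closed under intersection. Logarithms are to base 2.

**Lemma 1.** If $\mathcal F$ is the family of version spaces of $\mathcal C$, then $\mathrm{LC}(A_\prec)=L(\mathcal C,\mathcal F)-1$.

**Proof.** The version spaces that occur in a run form a chain. Conversely, let a chain $F_1\supseteq\dots\supseteq F_T$ be defined by example sets $S_1\subseteq\dots\subseteq S_T$, and let the target be $\min F_T$. A wrong hypothesis precedes the target and hence lies outside $F_T$. Answer it with a misclassified example from $S_j$, with $j$ as small as possible.

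Fix $j$. As long as all counterexamples come from $S_j$, the hypothesis is $\preceq\min F_j$. If it is strictly smaller, the next counterexample again comes from $S_j$. The hypotheses increase strictly, so $\min F_j$ is proposed at some point. $\square$

We begin with the class $\mathrm{BOX}_n^d$ of axis-parallel boxes in $\{1,\dots,n\}^d$, including the empty box. Its learning complexity is $\Theta(\log n)$ for fixed $d$ [MT1], and $O(d^2\log n)$ in general [CM].

**Theorem 2.** For every fixed $d$,

$$\Omega\big((\log n/\log\log n)^d\big)\ \le\ \text{LC-ORD}(\mathrm{BOX}_n^d)\ \le\ (2\log n+1)^d .$$

**Proof.** *Upper bound.* Order $\{1,\dots,n\}$ so that numbers divisible by a higher power of 2 come first. An interval of integers has a unique element divisible by the highest such power. So its first element changes at most $\log n$ times as the interval shrinks.

Put the empty box first, and order the other boxes lexicographically by their $2d$ endpoints, axis by axis. After the first counterexample there is a smallest consistent box. Fix the sides in the first $i-1$ axes. A side in axis $i$ extends to a consistent box exactly if it does so with the smallest possible sides in the later axes. Hence its two endpoints range independently over two intervals, which can only shrink.

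Therefore side $i$ takes at most $2\log n+1$ values while the earlier sides stay fixed. At most $(2\log n+1)^d$ nonempty hypotheses occur, and the last one is correct.

*Lower bound.* Passing to a subgrid, assume that $n$ is a power of 2. Fix an order, and let $L$ be the largest length of a chain. Identify the box with corners $(1,\dots,1)$ and $u$ with the point $u$.

Every union of sets $\{u: c\le u\le u^{(j)}\}$ with a common lower corner $c$ is a version space. To see this, label $(1,\dots,1)$ and $c$ positive, and label negative all points that lie below no $u^{(j)}$.

Let $r$ be the least power of 2 with $r\ge 8dL$, and let $B=\lfloor\log(n/2)/\log r\rfloor$. Choose $c$ uniformly from $\{1,\dots,n/2\}^d$. For $a\in\{1,\dots,B\}^d$ put $h_i=r^{a_i}$, and let $p^a$ be the least element of

$$R_a=\{u:\ c_i\le u_i<c_i+h_i\text{ for all }i\}.$$

We claim that $\Pr[p^a_i-c_i<h_i/r]\le 1/(2d)$ for each $i$. Fix the other coordinates of $c$. Let $\tau(j)$ be the least $u$ with $u_i=j$ whose other coordinates lie in the ranges of $R_a$. Divide $\{1,\dots,n\}$ into $2n/h_i$ blocks of length $h_i/2$. Call $j$ a *record* if $\tau(j)$ precedes $\tau(j')$ for all larger $j'$ in its block. The records of a block give a chain, so each block has at most $L$ of them.

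If $p^a_i-c_i<h_i/r$, then $p^a_i$ is a record. Each record accounts for at most $h_i/r$ values of $c_i$. The probability is therefore at most $4L/r\le1/(2d)$, as claimed.

Consequently, for some $c$, at least $B^d/2$ vectors $a$ satisfy

$$r^{a_i-1}\le p^a_i-c_i<r^{a_i}\qquad\text{for all } i.$$

The corresponding points $p^a$ are distinct. List these $a$ by increasing $p^a$. The unions of the $R_a$ over the final segments of the list form a chain, so $L\ge B^d/2$. Either $L\ge(\log n)^d$ or $\log r=O(\log\log n)$, and the bound follows in both cases. $\square$

This argument uses the fact that certain unions of version spaces are version spaces. For halfspaces the version spaces are convex, and a different method is needed.

**Theorem 3.** For every linear order $\prec$ on $\mathrm{HALFSPACE}_2^d$,

$$\mathrm{LC}(A_\prec)\ \ge\ 2^{\Omega((d/\log d)^{1/8})}.$$

We first state the geometric result behind it. Throughout, $k$ is a sufficiently large integer and

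$$\varepsilon=\frac1{2560k},\qquad \lambda=\Big(\frac{\varepsilon}{1000}\Big)^2,\qquad \gamma=\varepsilon\lambda,\qquad m=\lceil 4k/\gamma^2\rceil=O(k^7).$$

Let $G$ be a centered Gaussian vector in $\mathbf R^m$ with covariance matrix $\frac1m\mathrm{Id}$, so that $\mathbf E|G|^2=1$. For a finite set $Y\subseteq\mathbf R^m$ put

$$\Delta(Y)=\mathbf E\,\mathrm{dist}(G,Y)^2,\qquad \Delta(\emptyset)=\infty .$$

A single point has $\Delta\ge1$. A small value of $\Delta(Y)$ means that $Y$ is spread out in most directions.

A *$(\kappa,A,\mu)$-system*, where $\mu>0$, consists of a finite linearly ordered set $P$, an intersection-closed family $\mathcal F$ of subsets of $P$ with $P\in\mathcal F$, and maps $y:P\to\mathbf R^m$ and $z:P\to[0,1]$, such that the following hold.

- $|y(p)|\le12$ for all $p$, and $\Delta(y(P))\le\kappa$.
- For each *admissible* function $f=z+\langle a,y\rangle+b$, meaning that $|a|\le A$ and $b\in\mathbf R$, there is a set $F_f\in\mathcal F$ with
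$$\{f\ge\mu\}\subseteq F_f\subseteq\{f\ge0\}.$$

A system remains one if $\kappa$ or $\mu$ is increased, or if $A$ is decreased.

**Theorem 4.** Every $(1/40,\ \lambda^{-1/2},\ \lambda^{4k})$-system has a chain of length $2^k$.

**Proof of Theorem 3 from Theorem 4.** Put $A=\lambda^{-1/2}$ and $\mu=\lambda^{4k}$. Choose $\ell=O(k\log k)$ such that

$$\eta:=(m+3)2^{-\ell}<\mu/(60A).$$

We use variables $\tau_1,\dots,\tau_{10}$ and $[i,j,\pm,r]$, where $0\le i\le m$, $0\le j\le2\ell$ and $r\in\{1,2\}$. Their number is $O(k^8\log k)$. Any further variables are 0 in all examples. We identify an input with its set $S$ of true variables, and write a threshold function as $h(S)\ge\theta$ with $h$ additive.

*Calibration.* The following examples force the weights to double, as in the classical constructions of gates with large weights [M]. Call these sets *null*:

$$\emptyset,\qquad \{[i,j,+,r],[i,j,-,r']\},\qquad \{[i,j,+,1],[i,j,+,2],[i,j+1,-,1]\}.$$

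Label each null set $Z$ negative and each $Z\cup\{\tau_t\}$ positive. Also label $\{\tau_1,\dots,\tau_{10},[0,0,-,1]\}$ negative.

Let $(h,\theta)$ be consistent with these examples. Scale it so that $\min_t h(\tau_t)=1$. Then $0<\theta\le1$, and $|h(Z)|\le1$ for every null set $Z$. Writing $u_{ij}=h([i,j,+,1])$, we obtain

$$|h([i,j,-,1])+u_{ij}|\le1,\qquad |u_{i,j+1}-2u_{ij}|\le4,\qquad u_{00}\ge8 .$$

Thus $U:=u_{0\ell}\ge4\cdot2^\ell$. Moreover, for $0\le t\le\ell$, the weight of $[i,\ell+t,\pm,1]$ is within $4\cdot2^t$ of $\pm2^tu_{i\ell}$. Associate with $(h,\theta)$ the point

$$y=(u_{1\ell},\dots,u_{m\ell})/U .$$

Let $\varphi(y)=\alpha_0+\sum_i\alpha_iy_i$ have all its coefficients in $[-1,1]$. Round $2^\ell\alpha_i$ to an integer $a_i$. Let the input $S_\varphi$ contain $[i,\ell+t,\operatorname{sign}a_i,1]$ for each nonzero binary digit $t$ of $|a_i|$. Then $h(S_\varphi)$ is within $4\sum_i|a_i|$ of $\sum_i a_iu_{i\ell}$, and so

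$$\Big|\frac{h(S_\varphi)-\theta}{2^\ell U}-\varphi(y)\Big|\ \le\ \eta\,(1+|y|).\tag{1}$$

*The system.* Let $P$ consist of the concepts that agree with the calibration examples and accept $S_\varphi$ for all $\varphi(y)=1+\langle w,y\rangle/3$ with $|w|=1$. This is a version space. Let $\mathcal F$ consist of the version spaces contained in $P$. For each $p\in P$ fix one representation, let $y(p)$ be its point, and put $z(p)=0$. Taking $w$ opposite to $y(p)$ in (1) gives $|y(p)|\le4$.

For $\xi\in\mathbf R^m$ with $|\xi|\le2$, put $\xi_0=1$ and consider the representation

$$\theta=h(\tau_t)=1,\qquad h([i,j,\pm,r])=\pm10\cdot2^j\xi_i .$$

It agrees with the calibration examples, and its point is $\xi$. By (1) it represents a concept $p\in P$.

We have $|y(p)-\xi|\le30\eta$. Otherwise let $\varphi$ be one third of the signed distance from the hyperplane bisecting these two points. By (1), the two representations of $p$ would disagree on $S_\varphi$.

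It follows that $\mathrm{dist}(G,y(P))\le30\eta+\max(|G|-2,0)$. Since $\mathbf E|G|\le1$ and $\operatorname{Var}|G|\le1/m$, this gives $\Delta(y(P))\le1/40$.

Finally, let $f=\langle a,y\rangle+b$ be admissible. If $|b|>5A$, take $F_f=P$ or $F_f=\emptyset$ according to the sign of $b$. Otherwise put $\varphi=(f-\mu/2)/(6A)$, and let $F_f$ consist of the concepts in $P$ that accept $S_\varphi$. Since $\mu/(12A)>5\eta$, (1) gives the required inclusions.

By Theorem 4 and Lemma 1, $\mathrm{LC}(A_\prec)\ge2^k-1$. We can choose $k=\Omega((d/\log d)^{1/8})$. $\square$

**Corollary 5.** For every $n\ge2$, the bound of Theorem 3 holds for every linear order on the halfspaces over $\{1,\dots,n\}^d$, and for every linear order on the balls over $\{1,\dots,n\}^d$.

**Proof.** In both classes the restrictions to $\{1,2\}^d$ are exactly the threshold functions. For balls this holds because $x_i^2$ is affine on $\{1,2\}$ and large balls approximate halfspaces. Repeat the preceding proof with examples from this subcube, choosing for each concept a representation of its restriction. $\square$

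## 3. LONG CHAINS IN ORDERED POINT SETS

To prove Theorem 4 we split a system into an early and a late system whose chains can be concatenated.

If there is no long chain, an empty paraboloid can be separated from $P$ by fewer than $2^k$ hyperplanes. This number is negligible for Gaussian measure in dimension $m$. As a result, one of the hyperplanes touches the paraboloid at a point $q$ near which a tiny piece of $P$ is spread out. This piece is the late system (Lemma 7).

We can keep $q$ away from an initial segment of $P$ that is also spread out. Central projection from $q$ turns part of that segment into a system whose cuts all leave the late piece intact (Lemma 8). The coordinate $z$ provides room to tilt the cuts.

Bounding the number of facets of an empty convex set by a Helly-type parameter is an idea from integer programming (see [Av]). Touching a set by paraboloids is a standard device in elliptic regularity theory (see [S]).

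We use the following facts from [BLM]. If $\phi$ is 1-Lipschitz, then $\operatorname{Var}\phi(G)\le1/m$. Each of the events $\phi(G)\ge\mathbf E\phi(G)+\gamma$ and $\phi(G)\le\mathbf E\phi(G)-\gamma$ has probability at most $e^{-m\gamma^2/2}\le e^{-2k}$. Also,

$$\mathbf E\max_{i\le M}\langle G,q_i\rangle\le\sqrt{2\ln M/m}\ \max_i|q_i| .$$

These facts immediately give the next lemma.

**Lemma 6.** Let $\phi\ge0$ be 1-Lipschitz.

a) If $\mathbf E\phi(G)^2\le1$, then $|\phi(G)^2-\mathbf E\phi(G)^2|\le4\gamma$ except with probability at most $2e^{-2k}$.

b) If $\kappa\le1$ and $\Pr[\phi(G)^2\le\kappa]>e^{-2k}$, then $\mathbf E\phi(G)^2\le\kappa+4\gamma$.

c) If $M\le2^k$, then $\mathbf E\max_{i\le M}\langle G,q_i\rangle\le\gamma\max_i|q_i|$. $\square$

**Lemma 7.** Consider a $(\kappa,\lambda^{-1/2},\mu)$-system with $\kappa\le1/20$, $\mu\le\lambda^2$ and $L(P)<2^k$. There are $P_1\in\mathcal F$, an initial segment $I$ of $P$, a point $q\in\mathbf R^m$ and a number $s\in[\varepsilon,1]$ such that:

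(i) $P_1$, with the family $\{F\cap P_1:F\in\mathcal F\}$ and suitable maps $y_1,z_1$, is a $(\kappa+32\varepsilon,\ \lambda^{-1},\ \mu/\lambda^2)$-system;

(ii) $|y-q|\le7\lambda$ on $P_1$, and $|y-q|\ge\varepsilon$ on $I$;

(iii) $\Delta(y(I)/\sqrt s)\le\kappa+4\varepsilon$, and $0.7\sqrt s\le|q|\le1.3\sqrt s$.

**Proof.** Put $\kappa_1=\kappa+3\varepsilon\le1/16$, and define

$$D(x)=\min_{p\in P}\big(|y(p)-x|^2+\varepsilon(1-z(p))\big),\qquad \Phi(t)=\mathbf E\,D(\sqrt t\,G).$$

The function $\sqrt D$ is 1-Lipschitz. Let $v=\lambda G'$, where $G'$ is an independent copy of $G$, and put

$$\Lambda(x)=\mathbf E_v\,D(x+v)-D(x).$$

Since $|y|\le12$, we have $D(x+v)-D(x)\ge2\langle v,x\rangle-24|v|$. Hence $\Lambda(x)\ge-24\lambda$ for all $x$.

*Step 1: the scale $s$.* We have $\Phi(0)\ge0$ and $\Phi(1)\le\kappa_1-2\varepsilon$, and $\lambda^{-2}$ is an integer. Let $s+\lambda^2$ be the least nonnegative multiple $t$ of $\lambda^2$ with $\Phi(t)\le\kappa_1t-2\varepsilon$. Then $0\le s<1$, and by minimality

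$$\mathbf E\,\Lambda(\sqrt s\,G)=\Phi(s+\lambda^2)-\Phi(s)\le\kappa_1\lambda^2.\tag2$$

Furthermore,

$$\Phi(s)\le\Phi(s+\lambda^2)+24\lambda\le\kappa_1s-\varepsilon.\tag3$$

In particular $s\ge\varepsilon$.

*Step 2: the segment $I$.* Let $I$ be the longest initial segment with $\Delta(y(I)/\sqrt s)>\kappa_1$. By (3), $I\ne P$. Let $e$ be the next element. By Lemma 6a, with probability at least $3/4$ the point $G$ is within distance $\sqrt{\kappa_1+4\gamma}<1/2$ of $y(I\cup\{e\})/\sqrt s$.

A single point has $\Delta\ge1$. So by Lemma 6b, $G$ is within distance $1/2$ of $y(e)/\sqrt s$ with probability at most $e^{-2k}$. Thus $I\neq\emptyset$, and Lemma 6b gives

$$\Delta(y(I)/\sqrt s)\le\kappa_1+8\gamma\le\kappa+4\varepsilon .$$

*Step 3: a typical center.* By Lemma 6a, except with probability at most $6e^{-2k}$ the point $x=\sqrt s\,G$ satisfies

$$D(x)\le\kappa_1s-\varepsilon+4\gamma,\qquad \mathrm{dist}(x,y(I))^2\ge\kappa_1s-4\gamma,\qquad \big||x|^2-s\big|\le4\gamma.\tag4$$

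Recall that $\Lambda\ge-24\lambda$, and note that $e^{-2k}$ is negligible compared with $\varepsilon\lambda$. So by (2), some $x$ satisfies both (4) and

$$\Lambda(x)\le(\kappa_1+\varepsilon)\lambda^2 .$$

Fix this $x$. Note that $|x|\le2$.

*Step 4: few hyperplanes.* Put

$$\sigma(p)=|y(p)-x|^2+\varepsilon(1-z(p))-D(x)\ \ge\ 0 .$$

For $|q|\le12$ define

$$g_q=|y-q|^2-\sigma=\varepsilon z+2\langle x-q,y\rangle+\text{const}.$$

The function $g_q/\varepsilon$ has slope at most $28/\varepsilon$. It is admissible, since $\lambda^{-1/2}=1000/\varepsilon$.

Start with $V_0=P$. While $V_{i-1}\ne\emptyset$, put

$$p_i=\min V_{i-1},\qquad q_i=y(p_i),\qquad g_i=g_{q_i},\qquad V_i=V_{i-1}\cap F_{g_i/\varepsilon-\mu}.$$

Since $g_i(p_i)=-\sigma(p_i)\le0$, the element $p_i$ is removed. The nonempty sets $V_i$ therefore form a chain, and the process stops after fewer than $2^k$ steps. Every $p\in P$ is removed in some step $i$, and then

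$$g_i(p)<2\varepsilon\mu\le2\varepsilon\lambda^2 .$$

*Step 5: one hyperplane touches a spread-out set.* Given $v$, let $p=p(v)$ be the first element that attains $D(x+v)$. Let $i=i(v)$ be the step in which $p$ was removed. Expanding the squares gives

$$W:=|y(p)-q_i-v|^2+\big(2\varepsilon\lambda^2-g_i(p)\big)=D(x+v)-D(x)+2\langle v,q_i-x\rangle+2\varepsilon\lambda^2 .$$

Both summands in the definition of $W$ are nonnegative. By Lemma 6c,

$$\mathbf E\,W\le\Lambda(x)+24\lambda\gamma+2\varepsilon\lambda^2\le(\kappa_1+27\varepsilon)\lambda^2 .$$

Put $\kappa_2=\kappa_1+28\varepsilon\le1$. Markov's inequality gives $\Pr[W\le\kappa_2\lambda^2]\ge\varepsilon$. Also, $|v|\le2\lambda$ except with probability at most $2e^{-2k}$. Hence for some fixed $i$ the event

$$i(v)=i,\qquad W\le\kappa_2\lambda^2,\qquad |v|\le2\lambda$$

has probability at least $2^{-k-1}\varepsilon>e^{-2k}$. Put $q=q_i$ and $g=g_i$. On this event $p(v)$ belongs to

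$$Q=\{p\in P:\ |y(p)-q|\le3\lambda,\ \ g(p)\ge-\lambda^2\},$$

and $(y(p(v))-q)/\lambda$ is within distance $\sqrt{\kappa_2}$ of $G'$. By Lemma 6b,

$$\Delta\big((y(Q)-q)/\lambda\big)\le\kappa_2+4\gamma\le\kappa+32\varepsilon.\tag5$$

*Step 6: the system $P_1$.* Let $P_1$ be the intersection of the sets $F_f$ for the functions

$$f=\frac{g+\lambda^2}{\varepsilon}+\mu\qquad\text{and}\qquad f=\frac{g+\lambda^2+48(3\lambda-\langle w,y-q\rangle)}{\varepsilon}+\mu\quad(|w|=1).$$

These functions have slope at most $76/\varepsilon$ and are at least $\mu$ on $Q$. Since $P$ is finite, $P_1\in\mathcal F$, and $Q\subseteq P_1$. On $P_1$ we have $g\ge-2\lambda^2$ and

$$48(|y-q|-3\lambda)\le g+2\lambda^2\le|y-q|^2+2\lambda^2\le24|y-q|+2\lambda^2 .$$

Thus $|y-q|\le7\lambda$ and $g\le49\lambda^2$ on $P_1$. Define

$$y_1=\frac{y-q}{\lambda},\qquad z_1=\frac{g+2\lambda^2}{51\lambda^2}\in[0,1].$$

Let $f_1=z_1+\langle a,y_1\rangle+b$ with $|a|\le1/\lambda$. Then

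$$f:=\frac{51\lambda^2}{\varepsilon}f_1=z+\Big\langle\frac{2(x-q)+51\lambda a}{\varepsilon},\,y\Big\rangle+\text{const}$$

has slope at most $79/\varepsilon$, so it is admissible. The set $F_f\cap P_1$ lies between $\{f_1\ge\mu/\lambda^2\}$ and $\{f_1\ge0\}$. Together with (5) this proves (i).

*Step 7: the position of $q$.* Take any $p\in Q$. Then $\sigma(p)=|y(p)-q|^2-g(p)\le10\lambda^2$, so

$$|q-x|\le\sqrt{D(x)+10\lambda^2}+3\lambda .$$

By (4),

$$|q-x|^2\le\kappa_1s-0.9\,\varepsilon,\qquad \mathrm{dist}(x,y(I))^2\ge\kappa_1s-0.1\,\varepsilon .$$

Therefore

$$\mathrm{dist}(q,y(I))\ge\frac{0.8\,\varepsilon}{2\sqrt{\kappa_1s}}\ge\varepsilon .$$

Finally, $|q-x|\le\sqrt s/4$. By (4) and $s\ge\varepsilon$, the norm $|x|$ is within $0.05\sqrt s$ of $\sqrt s$. This completes the proof of (ii) and (iii). $\square$

**Lemma 8.** In the situation of Lemma 7, suppose that $P$ is even a $(\kappa,\lambda^{-1},\mu)$-system. Then there is a $(\kappa+10\varepsilon,\ \lambda^{-1/2},\ \mu)$-system $P_2$ with

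$$L(P)\ge L(P_2)+L(P_1).$$

**Proof.** For $|a|\le1/\lambda$, let $F^a$ be the set $F_f$ for

$$f=z+8+\langle a,y-q\rangle .$$

By (ii), $f\ge1$ on $P_1$. So every $F^a$ contains $P_1$.

Put $u=-q/|q|$ and

$$\omega=\langle u,y-q\rangle=\langle u,y\rangle+|q| .$$

Let $B\in\mathcal F$ be the intersection of the sets $F^a$ with $a=(u-w/6)/(2\lambda)$ and $|w|=1$. It contains $P_1$ and every element with $\omega\ge|y-q|/6$. All its elements satisfy $\omega\ge|y-q|/6-18\lambda$. Define

$$P_2=B\cap I,\qquad \mathcal F_2=\{F\cap P_2:\ F\in\mathcal F,\ F\supseteq P_1\}.$$

By (ii), on $P_2$ we have

$$\omega\ge|y-q|/7\ge\varepsilon/7.\tag6$$

*Coordinates.* By (iii) and Gaussian concentration, the following holds with probability at least $1/2$: we have $|G|\le1.01$ and $|\langle u,G\rangle|\le\gamma$, and some $p\in I$ satisfies

$$|y(p)/\sqrt s-G|^2\le\kappa+5\varepsilon\le0.09 .$$

For such a $p$ we have $|y|\le1.31\sqrt s$ and $|\langle u,y\rangle|\le0.31\sqrt s$. By (iii) it follows that

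$$0.39\sqrt s\le\omega\le1.61\sqrt s,\qquad \omega\ge0.55|q|,\qquad |y-q|\le2.9|q| .$$

In particular $p\in P_2$. Cover the range of $\omega$ by at most $2/\varepsilon$ intervals of length $\varepsilon\sqrt s$. For some $\omega_0\in[0.39\sqrt s,\,1.61\sqrt s]$, the event above occurs with $\omega(p)\in[\omega_0,\ \omega_0+\varepsilon\sqrt s]$ with probability at least $\varepsilon/4$.

Let $\pi$ be the orthogonal projection onto $u^\perp$. On $P_2$ define

$$y_2=\frac{\omega_0}{\sqrt s}\cdot\frac{\pi(y-q)}{\omega},\qquad z_2=\frac{\varepsilon(z+8)}{63\,\omega}.$$

By (6), $|y_2|\le12$ and $0\le z_2\le1$.

Since $\pi q=0$, on the event just described $y_2(p)$ is within $4\varepsilon$ of $\pi y(p)/\sqrt s$. Hence

$$|G-y_2(p)|\le\gamma+\sqrt{\kappa+5\varepsilon}+4\varepsilon\le\sqrt{\kappa+9\varepsilon}.$$

Lemma 6b now gives $\Delta(y_2(P_2))\le\kappa+10\varepsilon$.

*Cuts.* Let $f_2=z_2+\langle a,y_2\rangle+b$ with $|a|\le1000/\varepsilon$. We may assume that $|b|\le13000/\varepsilon$. Indeed, at these bounds and beyond them, either $f_2\ge\mu$ everywhere or $f_2<0$ everywhere. We have

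$$\frac{63\,\omega}{\varepsilon}f_2=z+8+\langle a',y-q\rangle,\qquad\text{where}\quad a'=\frac{63}{\varepsilon}\Big(\frac{\omega_0}{\sqrt s}\,\pi a+bu\Big).$$

Here

$$|a'|\le63\,(1610+13000)/\varepsilon^2\le1/\lambda ,$$

and $63\omega/\varepsilon\ge1$ by (6). Thus $F^{a'}\cap P_2$ belongs to $\mathcal F_2$ and lies between $\{f_2\ge\mu\}$ and $\{f_2\ge0\}$. So $P_2$ is a system with the stated parameters.

*Concatenation.* Take a chain $F_1\cap P_2\supseteq\dots\supseteq F_T\cap P_2$, where each $F_j\in\mathcal F$ contains $P_1$. The sets $B\cap F_1\cap\dots\cap F_j$ belong to $\mathcal F$, are nested, and contain $P_1$. Their intersections with $I$ are the sets $F_j\cap P_2$. Since $I$ is an initial segment, they have the same least elements as the given chain.

These least elements lie in $I$, which by (ii) is disjoint from $P_1$. So any chain in $P_1$ can be appended. $\square$

**Proof of Theorem 4.** For $0\le j\le k$ put

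$$\kappa^{(j)}=1/40+64(k-j)\varepsilon\ \le\ 1/20 .$$

We show by induction on $j$ that every $(\kappa^{(j)},\lambda^{-1/2},\lambda^{4j})$-system $P$ has $L(P)\ge2^j$. The case $j=0$ is trivial.

Let $j\ge1$. We may assume that $L(P)<2^k$. Part (i) of Lemma 7 gives a $(\kappa^{(j)}+32\varepsilon,\ \lambda^{-1},\ \lambda^{4j-2})$-system $P'$ with $L(P')\le L(P)$.

Now apply Lemmas 7 and 8 to $P'$. They give two $(\kappa^{(j-1)},\lambda^{-1/2},\lambda^{4j-4})$-systems $P_1$ and $P_2$, with

$$L(P)\ge L(P')\ge L(P_2)+L(P_1)\ge2^j .$$

The case $j=k$ is the theorem. $\square$

## 4. COMPARISON WITH OTHER MODES OF LEARNING

Table 1 places the new bounds beside the known ones. The first two rows are from [MT1] and [MT2], and the third is from [Ma].

| TABLE 1 | $\mathrm{BOX}_n^d$, fixed $d$ | $\mathrm{HALFSPACE}_2^d$ |
|---|---|---|
| arbitrary hypotheses | $\Theta(\log n)$ | $\Theta(d^2)$ |
| hypotheses from the class | $\Theta(\log n)$ | $\Omega(d^2)$ and $O(d^2\log d)$ |
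| random order, examples fixed in advance (expected mistakes) | $O(\log n)$ | $O(d^2)$ |
| best fixed order (LC-ORD) | $(\log n)^{d-o(1)}$ | at least $2^{\Omega((d/\log d)^{1/8})}$ |

**Remarks to Table 1.**

a) For every prior on the threshold functions, proposing the most probable consistent function (with a fixed rule for ties) needs superpolynomially many counterexamples. The majority vote under the uniform prior needs only $O(d^2)$ [Li]. So on this class no choice of code brings minimum description length within a polynomial of the halving algorithm.

b) The third row shows that the hard sequence of examples has to depend on the order. No single sequence is hard for all orders.

c) Theorem 4 can be read as a statement about cutting planes. Let $P$ be a finite subset of the ball of radius 12 in $\mathbf R^m$ with $\Delta(P)\le1/40$, for instance a fine grid. Take $z=0$, and let $\mathcal F$ consist of the intersections of $P$ with polyhedra. Then for every injective objective function on $P$ there are $2^{\Omega(m^{1/7})}$ nested polyhedra with distinct minimizers in $P$.

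d) We do not know the true exponent in Theorem 3; the trivial upper bound is $2^d$. The proof also uses that the hypotheses are threshold functions. It remains open whether some enumeration of all Boolean functions learns threshold functions from polynomially many counterexamples. Rules whose ranking depends on the sample, such as maximizing the margin on the sample, are not covered by the theorem.
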